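# A polynomial-time global optimization method for phase stability and phase equilibrium problems with bounded interaction parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic global optimization algorithm is developed for the phase stability and phase equilibrium problems of a mixture of $n$ components. It applies to the Margules, NRTL and UNIQUAC equations and to the usual cubic equations of state. The dimensionless parameters are assumed to lie in a fixed bounded range, with those in denominators and logarithms bounded away from zero. No convexity, sparsity or low rank is assumed. For data with $L$ binary digits, both problems are solved to within $\varepsilon$ of the global minimum in $O\big(n^2(L+\log(n/\varepsilon))^C\big)$ bit operations, where the constants depend only on the parameter range. The number of phases need not be known, and the computed solution has $O(\log^C(2/\varepsilon))$ phases for every $n$. The method convexifies the Gibbs energy by a quadratic function of bounded rank and interpolates the resulting reduced problem by polynomials. Without the parameter bound the stability problem is NP-hard, and $C$ cannot be independent of the bound unless FPT = W[1].

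**Key words.** *Global optimization, phase stability, phase equilibrium, tangent plane distance, quadratic convexification, computational complexity.*

## 1. Introduction

The design of a separation process requires knowing whether a mixture splits, and into which phases. The first question is answered by the global minimum of the tangent plane distance (Baker et al., 1982; Michelsen, 1982), and the second by the global minimum of the Gibbs energy. A local solution can give the wrong number of phases. These problems have therefore driven much of the work on deterministic global optimization in chemical engineering, including branch-and-bound methods (McDonald and Floudas, 1995; Zhu and Xu, 1999; Harding and Floudas, 2000), interval methods (Hua et al., 1998) and dual methods (Mitsos and Barton, 2007). Recent approaches use finite convex approximations (Göttl et al., 2023; Liu et al., 2026).

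The stability problem also led Zhu and Kuno (2001) to their algorithm QBB. It bounds a function on a simplex by a convex quadratic that agrees with it at the vertices, and then subdivides the simplex. They establish convergence and observe that the resulting iteration bound is exponential, while expecting large problems of favorable structure to remain solvable. It is natural to ask whether the thermodynamic problems themselves have such structure. To our knowledge, none of the rigorous methods above has a running time bound that is polynomial in the number of components.

The closest earlier results concern models of low rank. When the interaction matrix has low rank, the equilibrium conditions reduce to a few variables (Michelsen, 1986; Hendriks, 1988; Sollich et al., 2001). A general matrix can be spectrally truncated (Hendriks and van Bergen, 1992; Firoozabadi and Pan, 2002), but this changes the model, and the rank must grow with the required accuracy. In global optimization, nonconvexity of fixed rank likewise permits branching in a small space (Vavasis, 1992; Konno et al., 1997). Without a rank assumption, polynomials of fixed degree on a simplex have an approximation scheme whose exponent of $n$ grows with $1/\varepsilon$ (de Klerk et al., 2006). High accuracy is NP-hard even for quadratic forms with coefficients 0 and 1, by the identity of Motzkin and Straus (1965).

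This paper shows that the entropy of mixing removes the obstruction when the parameters lie in a fixed range. Both problems can then be solved deterministically in polynomial time, with polylogarithmic dependence on $1/\varepsilon$. The dependence on $n$ is nearly linear in the number of binary interaction parameters.

The argument has three parts. First, the entropy keeps every mole fraction of every relevant phase within a constant factor of its feed value. On this region a quadratic function of bounded rank convexifies the Gibbs energy, and no interaction is discarded. Second, the reduced problem is analytic, uniformly in $n$, wherever a global minimizer can lie. Third, the same reduction gives a linearly convergent method for finding the equilibrium tangent plane.

Several tools are borrowed. The reduction is of Lyapunov–Schmidt type (see Amann, 1979). Approximation of a bounded matrix by one of bounded rank is the idea behind weak regularity (Frieze and Kannan, 1999), and we compute it by the sketch of Liberty (2013). The outer iteration follows the gradient method for minimax problems (Nesterov, 2004, Section 2.3).

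## 2. The reduced-space global optimization algorithm

Let $S=\{x\in\mathbb R^n: x\ge0,\ \sum_i x_i=1\}$. In units of $RT$, the molar Gibbs energy of a phase is

$$f(x,t)=\sum_i x_i\ln x_i+g(x,t),\qquad g(x,t)=\sum_i x_iF_i\Big(t,\sum_j a_{ij}x_j\Big). \tag{1}$$

The vectors $a_{ij}\in\mathbb R^p$ contain the interaction parameters. The scalar $t\in J$ is an internal state, such as a free volume or a label distinguishing liquid from vapor. The feed $z\in S$ is strictly positive. All data are given in fixed-point notation with at most $L$ binary digits.

**Definition 2.1** *For an integer $B\ge1$, the model (1) is $B$-bounded if the following conditions hold.*

*(a) $p\le B$, $|a_{ij}|\le B$, and $J\subset[-B,B]$ is a nonempty union of at most $B$ compact intervals, which may be points.*

*(b) There is a box $Q$ containing all $a_{ij}$ such that, on the complex $1/B$-neighborhood of $J\times Q$, each $F_i$ is holomorphic, satisfies $|F_i|\le B$, and is real at real points.*

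*(c) At real points of this neighborhood, $F_i$ can be evaluated to $b$ digits in $O((b+L)^B)$ bit operations.*

Section 3.1 verifies these conditions for the standard models. For a given feed state $t_0\in J$, the phase stability problem is

$$(\mathrm{PS})\qquad \min_{x\in S,\ t\in J}\ \sum_i x_i\ln\frac{x_i}{z_i}+g(x,t)-g(z,t_0)-\nabla_xg(z,t_0)\cdot(x-z).$$

The phase equilibrium problem, in which the number of phases is free, is

$$(\mathrm{PE})\qquad \min\ \sum_\alpha\lambda_\alpha f(x^\alpha,t^\alpha)\quad\text{s.t.}\quad\sum_\alpha\lambda_\alpha x^\alpha=z,\quad\lambda_\alpha>0,\quad x^\alpha\in S,\quad t^\alpha\in J.$$

**Theorem 2.1** *For every $B$ there are a constant $C$ and a deterministic algorithm with the following property. Given a $B$-bounded model, a positive feed and $0<\varepsilon\le1/2$, the algorithm returns for each of (PS) and (PE) a feasible solution and a lower bound on the global minimum whose values differ by at most $\varepsilon$. It uses at most*

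$$Cn^2\ell^{\,C},\qquad \ell=L+\log_2(n/\varepsilon),$$

*bit operations. The solution of (PE) has at most $C\log_2^C(2/\varepsilon)$ phases.*

Throughout Section 2, the word "constant" and the symbol $O(\cdot)$ refer to quantities that depend only on $B$.

### 2.1 Scaling by the feed

Write $x_i=z_iw_i$, and use the inner product and norm

$$\langle u,v\rangle=\sum_i z_iu_iv_i,\qquad \|v\|^2=\langle v,v\rangle.$$

The symbols $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ denote the usual unweighted norms. Products, quotients and logarithms of vectors are taken by coordinates, and $\operatorname{osc}v=\max_iv_i-\min_iv_i$. Define

$$X=\{w\ge0:\langle w,\mathbf 1\rangle=1\},\qquad G(w,t)=\langle w,\ln w\rangle+g(zw,t),$$

$$G_\nu(w,t)=G(w,t)-\langle\nu,w-\mathbf 1\rangle,\qquad q(\nu)=\min_{X\times J}G_\nu .$$

Let $\gamma(w,t)=\nabla_xg(zw,t)$. This is the gradient of $w\mapsto g(zw,t)$ for the weighted inner product. With derivatives of $F_i$ taken in its vector argument,

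$$\partial_jg=F_j+\sum_i x_i\nabla F_i\cdot a_{ij},$$

$$\partial_j\partial_kg=\nabla F_j\cdot a_{jk}+\nabla F_k\cdot a_{kj}+\sum_i x_i\nabla^2F_i[a_{ij},a_{ik}].$$

By Cauchy's estimates, all these quantities are bounded on $S\times J$ by an integer constant $\beta\ge1$. Hence

$$|\gamma|_\infty\le\beta,\qquad |D_w\gamma\,v|_\infty\le\beta\sum_i z_i|v_i|\le\beta\|v\|. \tag{2}$$

Put $W=\lceil e^{8\beta}\rceil$ and

$$\mathcal N=\{\nu:\langle\nu,\mathbf 1\rangle=0,\ |\nu|_\infty\le3\beta\},\qquad X_c=\{w\in X:(cW)^{-1}\le w_i\le cW\ \text{for all } i\}.$$

The objective of (PS) equals $G_{\nu^0}-g(z,t_0)$, where $\nu^0\in\mathcal N$ is $\gamma(\mathbf 1,t_0)$ minus its weighted mean. Apart from the additive term $\sum_i z_i\ln z_i$, the optimal value of (PE) is

$$E^*=\min\Big\{\sum_\alpha\lambda_\alpha G(w^\alpha,t^\alpha):\ \sum_\alpha\lambda_\alpha w^\alpha=\mathbf 1,\ \lambda_\alpha>0,\ (w^\alpha,t^\alpha)\in X\times J\Big\}.$$

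This minimum is attained, by compactness and Carathéodory's theorem.

**Proposition 2.1.1**

*(a) If $\nu\in\mathcal N$ and $(w,t)$ minimizes $G_\nu$, then $w\in X_1$, and*

$$G_\nu(w',t)\le q(\nu)+O(\|w'-w\|^2)\qquad\text{for all } w'\in X_4. \tag{3}$$

*(b) There are $\nu^*\in\mathcal N$ with $|\nu^*|_\infty\le2\beta$ and a constant $c_0>0$ such that $q(\nu^*)=E^*$ and*

$$E^*-q(\nu)\ge c_0\|\nu-\nu^*\|^2\qquad\text{for all }\nu\in\mathcal N. \tag{4}$$

**Proof.** (a) For any $\nu$, a minimizer is strictly positive, because the entropy term has slope $-\infty$ at zero. It therefore satisfies

$$\ln w=\nu-\gamma(w,t)+c\mathbf 1 \tag{5}$$

for a scalar $c$. Since $\min_iw_i\le1\le\max_iw_i$, for $\nu\in\mathcal N$ we obtain $|\ln w|_\infty\le\operatorname{osc}\ln w\le8\beta$. The Hessian of $G(\cdot,t)$ has norm at most $4W+\beta$ on $X_4$, and the derivative of $G_\nu$ along $X$ vanishes at $w$. This gives (3).

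(b) The number $E^*$ is the value at $\mathbf 1$ of the convex envelope of $\min_tG(\cdot,t)$. Since $\mathbf 1$ is relatively interior to $X$, the envelope has a subgradient $\nu^*$ there, which we take with weighted mean zero. Then $G_{\nu^*}\ge E^*$. Averaging over an optimal mixture shows that equality holds at each of its phases, so $q(\nu^*)=E^*$. By (5) and the material balance,

$$e^{-\nu_i^*}=\sum_\alpha\lambda_\alpha e^{c_\alpha}e^{-\gamma_i(w^\alpha,t^\alpha)}.$$

Thus $\operatorname{osc}\nu^*\le2\beta$, and so $|\nu^*|_\infty\le2\beta$.

Let $v=\nu-\nu^*$. For $0<\theta\le1/(10\beta W)$, every $w^\alpha+\theta v$ lies in $X_2$. Applying (3) at $\nu^*$ and using the material balance,

$$q(\nu)\le\sum_\alpha\lambda_\alpha G_\nu(w^\alpha+\theta v,t^\alpha)\le E^*+O(\theta^2\|v\|^2)-\theta\|v\|^2.$$

A small constant $\theta$ gives (4). ∎

The function $q$ is concave. By (a), it is $O(1)$-Lipschitz on $\mathcal N$.

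### 2.2 Quadratic convexification of bounded rank

Set $(Av)_i=\sum_jz_ja_{ij}v_j$ and $\|Av\|^2=\sum_iz_i|(Av)_i|^2$. The following lemma is the Frequent Directions sketch of Liberty (2013). We include its proof because we also need a bound on the entries.

**Lemma 2.2.1** *For every constant $d$, vectors $u_1,\dots,u_d$ with $|u_k|_\infty\le2B$ and*

$$\|Av\|^2\le\sum_{k=1}^d\langle u_k,v\rangle^2+\frac{2B^2}{d}\|v\|^2\qquad\text{for all }v$$

*can be computed in $n^2\ell^{O(1)}$ bit operations.*

**Proof.** We have $\|Av\|^2=\sum_h\langle h,v\rangle^2$, where $h$ runs through the $np$ vectors $\sqrt{z_i}\,(a_{ij}^{(l)})_{j=1}^n$. Their squared norms sum to at most $B^2$.

Keep $d$ vectors, initially zero, and insert the vectors $h$ one at a time. After each insertion, recombine the $d+1$ vectors by an orthogonal matrix that diagonalizes their Gram matrix. This leaves the form $\sum\langle u,v\rangle^2$ unchanged. Let $\mu$ be the least squared norm among them. Shorten each vector so that its squared norm falls by $\mu$, and remove a zero vector.

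The form loses a positive semidefinite form of norm $\mu$ and trace $(d+1)\mu$. The total trace lost is at most $B^2$. At the end, therefore,

$$0\le\|Av\|^2-\sum_k\langle u_k,v\rangle^2\le\frac{B^2}{d+1}\|v\|^2.$$

Taking $v=e_j/z_j$ in the left inequality gives $\sum_k(u_k)_j^2\le B^2$.

Each insertion needs $O(n)$ arithmetic operations and the approximate diagonalization of a matrix of constant size. Rounding errors enter the two inequalities additively, and $z_j\ge2^{-L}$. Thus $O(\ell)$ digits suffice for the weaker bounds stated. ∎

**Theorem 2.2.1** *There is a constant $d$ for which one can compute, in $n^2\ell^{O(1)}$ bit operations, a linear map $P:\mathbb R^n\to\mathbb R^d$ with the following properties. Its adjoint satisfies $|P^*s|_\infty=O(|s|)$. For every $t\in J$, the Hessian $H$ of*

$$G(w,t)+\tfrac12|Pw|^2$$

*satisfies $\|v\|^2/(8W)\le H[v,v]\le O(\|v\|^2)$ at every $w\in X_4$.*

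**Proof.** The entropy contributes $\sum_iz_iv_i^2/w_i\ge\|v\|^2/(4W)$. The function $g$ contributes

$$2\sum_iz_iv_i\nabla F_i\cdot(Av)_i+\sum_iz_iw_i\nabla^2F_i[(Av)_i,(Av)_i].$$

This is $O(\|v\|\|Av\|+\|Av\|^2)$ in absolute value. It is therefore at least $-\|v\|^2/(16W)-\kappa^2\|Av\|^2$ for an integer constant $\kappa$.

Apply Lemma 2.2.1 with $d=32W\kappa^2B^2$, and set $(Pv)_k=\kappa\langle u_k,v\rangle$. Then

$$\kappa^2\|Av\|^2\le|Pv|^2+\frac{\|v\|^2}{16W},$$

which proves the lower bound. The other assertions follow from (2) and $P^*s=\kappa\sum_ks_ku_k$. ∎

**Remark.** For $\nu\in\mathcal N$, the function

$$s\mapsto\min_{X_4\times J}\big\{G_\nu(w,t)+\tfrac12|Pw-s|^2\big\}$$

has global minimum $q(\nu)$. It equals $\frac12|s|^2$ plus a concave function. The quadratic underestimator of Zhu and Kuno (2001), with coefficient $1/2$, is therefore valid for it on every simplex of $\mathbb R^d$. That underestimator has an error of second order in the size of the simplex. To reach polylogarithmic dependence on $1/\varepsilon$, we instead keep the cells at a constant size and raise the degree of approximation.

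### 2.3 Partition of the reduced space

For $\sigma=(s,t)\in\mathbb R^d\times J$ and $\nu\in\mathcal N$, let $w(\sigma,\nu)$ be the solution of the strongly convex problem

$$(\mathrm{CP})\qquad\min_{w\in X_4}\ G_\nu(w,t)+\tfrac12|Pw-s|^2 .$$

Define its residual by $e(\sigma,\nu)=|Pw(\sigma,\nu)-s|$. Three facts will be used.

First, the gradient of the objective is $O(1)$-Lipschitz in $(\sigma,\nu)$ when $t$ stays in one interval of $J$. By strong convexity, so are $w(\sigma,\nu)$ and $e(\sigma,\nu)$. Here $w$ and $\nu$ are measured in $\|\cdot\|$.

Second, if $(w',t')$ minimizes $G_\nu$, then $w'\in X_1$ and

$$w((Pw',t'),\nu)=w',\qquad e((Pw',t'),\nu)=0, \tag{6}$$

because $w'$ minimizes both terms of (CP).

Third, (CP) can be solved to $\ell^{O(1)}$ digits in $n^2\ell^{O(1)}$ bit operations. By Theorem 2.2.1, a projected gradient step of suitable constant length is a contraction with a constant ratio below one, and is thus stable under rounding. A gradient needs $O(n^2)$ arithmetic operations and $O(n)$ evaluations of the $F_i$, with derivatives obtained by finite differences. Projection onto $X_4$, or onto $\mathcal N$, adds a scalar to all coordinates and clips them to their bounds. The scalar is found by sorting.

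**Proposition 2.3.1** *There are constants $\delta_0,r_0>0$ with the following property. If $e(\sigma_0,\nu)\le\delta_0$, then $w(\sigma,\nu)$ and $G(w(\sigma,\nu),t)$ extend holomorphically to the polydisc $|\sigma-\sigma_0|_\infty<r_0$, with every coordinate bounded by a constant.*

**Proof.** Choose $\delta_0$ so that $|s|\le\delta_0$ implies $|P^*s|_\infty\le1/4$. Write $s_0$ for the $s$-part of $\sigma_0$, and put $w_0=w(\sigma_0,\nu)$. The optimality conditions of (CP) say that $\ln w_0$ is obtained by clipping

$$\nu-\gamma-P^*(Pw_0-s_0)+c\mathbf 1$$

to $[-\ln4W,\ln4W]$, for some $c$. Clipping does not increase oscillation, so $\operatorname{osc}\ln w_0\le8\beta+1/2$. Hence $w_0\in X_2$ and no bound is active. The pair $\omega_0=(w_0,c)$ therefore solves

$$\mathcal E(w,c;\sigma):=\Big(\ln w+\gamma(w,t)-\nu+P^*(Pw-s)-c\mathbf 1,\ \ \langle w,\mathbf 1\rangle-1\Big)=0$$

at $\sigma=\sigma_0$.

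Let $M$ be the derivative of $\mathcal E$ in $(w,c)$ at this point. We claim that $M^{-1}$ has norm $O(1)$ in the maximum norm. The equation $M(v,c')=(b,b_0)$ reads

$$v/w_0+Tv-c'\mathbf 1=b,\qquad\langle v,\mathbf 1\rangle=b_0,$$

where $T=D_w\gamma+P^*P$ satisfies $|Tv|_\infty=O(\|v\|)$. Since $M$ is real, it suffices to consider real vectors. Subtracting $b_0\mathbf 1$ from $v$ changes $b$ by $O(|b_0|)$, so we may assume $b_0=0$.

Take the inner product of the first equation with $v$. Theorem 2.2.1 gives $\|v\|\le8W|b|_\infty$. Taking its inner product with $\mathbf 1$ then gives $|c'|=O(|b|_\infty)$. Finally, $v=w_0(b+c'\mathbf 1-Tv)$ gives $|v|_\infty=O(|b|_\infty)$. This proves the claim.

By Definition 2.1(b) and $w_0\in X_2$, the maps $\mathcal E$ and $G$ are holomorphic and bounded by a constant on a maximum-norm ball of constant radius about $(\omega_0,\sigma_0)$. Cauchy's estimates along complex lines bound the first two derivatives of $\mathcal E$, as multilinear maps, by constants on the ball of half that radius. Hence the map

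$$\omega\mapsto\omega-M^{-1}\mathcal E(\omega;\sigma)$$

has derivative of norm $O(|\omega-\omega_0|_\infty+|\sigma-\sigma_0|_\infty)$, and it moves $\omega_0$ by $O(|\sigma-\sigma_0|_\infty)$.

Choose a small constant $r_1\le1/(4W)$ and then a smaller constant $r_0$. For $\sigma$ in the polydisc, this map is a $1/2$-contraction of the ball $|\omega-\omega_0|_\infty\le r_1$ into itself. Its fixed point is a uniform limit of holomorphic iterates, so it is holomorphic in $\sigma$.

For real $\sigma$ with $t\in J$, the $w$-part of the fixed point is real, lies in $X_4$, and is stationary for (CP). It therefore equals $w(\sigma,\nu)$. ∎

The set $PX$ lies in a cube $D\subset\mathbb R^d$ of constant size. Partition $D\times J$ into a constant number of closed boxes, called cells, of diameter at most a small constant $\delta\le r_0/4$.

Given $\nu$, compute the residual at each cell center to within $\delta_0/4$. Retain the cell if the computed value is at most $3\delta_0/4$. Thus every cell with residual at most $\delta_0/2$ at its center is retained, and Proposition 2.3.1 applies at the center of every retained cell. Define

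$$q_\nu(\nu')=\min\{G_{\nu'}(w(\sigma,\nu),t):\ \sigma=(s,t)\text{ in a cell retained for }\nu\}.$$

The next proposition says that the retained cells solve the problem at $\nu$ exactly, and describe its dependence on $\nu$ to second order.

**Proposition 2.3.2** *If $\delta$ is a sufficiently small constant, there is a constant $\Gamma\ge1$ such that*

$$q(\nu')\le q_\nu(\nu')\le q(\nu')+\Gamma\|\nu'-\nu\|^2\qquad\text{for all }\nu,\nu'\in\mathcal N. \tag{7}$$

**Proof.** The left inequality is immediate. Let $(w',t')$ minimize $G_{\nu'}$, and put $\sigma'=(Pw',t')$.

Suppose $\|\nu'-\nu\|\le\delta$. By (6) and the Lipschitz property, the residual for $\nu$ at the center of a cell containing $\sigma'$ is $O(\delta)$. This is at most $\delta_0/2$ for small $\delta$, so the cell is retained. Moreover,

$$\|w(\sigma',\nu)-w'\|=O(\|\nu-\nu'\|),$$

and (3) gives the right inequality. The case $\nu'=\nu$ also shows that some cell is always retained.

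If $\|\nu'-\nu\|>\delta$, the inequality holds after enlarging $\Gamma$, since $G_{\nu'}$ is bounded by a constant on $X_4\times J$. ∎

### 2.4 Polynomial bounds on the retained cells

**Proposition 2.4.1** *Let $\nu\in\mathcal N$ and $2^{-O(\ell)}\le\eta\le1/2$. In $n^2\ell^{O(1)}$ bit operations one can compute, on every retained cell, rational polynomials $\hat w(\sigma)$ and $\hat G(\sigma)$ of degree $O(\log(2/\eta))$ such that*

$$|\hat w(\sigma)-w(\sigma,\nu)|_\infty\le\eta,\qquad|\hat G(\sigma)-G(w(\sigma,\nu),t)|\le\eta. \tag{8}$$

**Proof.** Interpolate on a tensor grid with $N$ Chebyshev nodes in each variable, omitting $t$ if its interval is a point. On the cell, Proposition 2.3.1 bounds the $N$th derivative in any one variable by $O(N!\,(2\delta)^{-N})$. The nodal polynomial is at most $\delta^N$ in absolute value, so the error in one variable is $O(2^{-N})$.

The Lebesgue constant is $O(N)$. The tensor interpolation error is therefore $O(N^d2^{-N})$, and $N=O(\log(2/\eta))$ suffices. We solve $O(N^{d+1})$ problems (CP) and form $n+1$ polynomials per cell. Nodes, values and coefficients need only $\ell^{O(1)}$ digits. ∎

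We use two published results.

**(R)** For a fixed number of variables, feasibility of a system of rational polynomial inequalities is decidable in time polynomial in their number, their degrees and the lengths of their coefficients (Renegar, 1992). By bisection on the value and then on the coordinates, one obtains in polynomial time a rational point minimizing a polynomial over a box to a prescribed number of digits.

**(E)** A convex function on $\mathbb R^K$, given by an oracle that evaluates it to any requested number of digits, can be minimized over a cube to a prescribed number of digits in oracle-polynomial time. The same holds for a linear function over a convex body with known inner and outer balls and a weak membership oracle, where the point returned is feasible up to the prescribed accuracy (Grötschel et al., 1988, Section 4.3).

For (PE) we must also recover a mixture. The following lemma is a standard application of the ellipsoid method.

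**Lemma 2.4.2** *Let $Y\subset[-1,1]^K$ be compact. Suppose an oracle returns a rational point of $Y$ minimizing any given linear function to any requested accuracy. Let $\Phi$ be a convex function on $\mathbb R^K$ with an evaluation oracle and a known Lipschitz constant $\Lambda\ge1$ for $|\cdot|_1$. Then one can find in oracle-polynomial time an explicit convex combination $y$ of at most $K+1$ returned points such that*

$$\Phi(y)\le\min_{\operatorname{conv}Y}\Phi+\eta .$$

**Proof.** We first compute $\Delta(y)$, the $|\cdot|_1$-distance from a given $y$ to $\operatorname{conv}Y$, together with a nearly closest convex combination. Put $\Theta=K+|y|_1$, and fix a threshold $\tau$ and an accuracy $\zeta<1$.

Use the ellipsoid method to search for $c\in[-1,1]^K$ with $c\cdot(y'-y)\ge\tau$ for all $y'\in Y$. At a trial point $c$ in the cube, ask for a $\zeta$-minimizer $y'$ of $c\cdot y'$. If $c\cdot(y'-y)\ge\tau$, stop and conclude that $\Delta(y)\ge\tau-\zeta$. Otherwise use $y'$ as a cut.

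Suppose the volume falls below $(\zeta/\Theta)^K$, and let $Y'$ be the set of returned points. Then the distance from $y$ to $\operatorname{conv}Y'$ is at most $\tau+\zeta$. If not, duality would give a $c$ in the cube with $c\cdot(y'-y)>\tau+\zeta$ on $Y'$. Every point of the cube within maximum-norm distance $\zeta/\Theta$ of $c$ would have survived all cuts, contradicting the volume bound.

Bisection on $\tau\in[0,\Theta]$, followed by a linear program, gives $\Delta(y)$ to within $3\zeta$ and a convex combination at distance at most $\Delta(y)+3\zeta$.

Now minimize $\Phi+\Lambda\Delta$ over $[-1,1]^K$ by (E). Its minimum equals that of $\Phi$ over $\operatorname{conv}Y$. Replace the computed point by a nearly closest convex combination, and reduce this to $K+1$ terms by Carathéodory's procedure. ∎

Rescale each retained cell to a cube $[-1,1]^{d+1}$, or $[-1,1]^d$ if $t$ is fixed, and treat the cells as disjoint copies. Let $y(\sigma)\in[-1,1]^K$ have one block of coordinates for each cell. The block of the cell containing $\sigma$ lists the monomials used in Proposition 2.4.1, and the other blocks are zero. Then

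$$K=O(\log^{d+1}(2/\eta)),\qquad \hat G(\sigma)=b\cdot y(\sigma),\qquad\hat w(\sigma)=Uy(\sigma)$$

for a known vector $b$ and matrix $U$. Let $Y$ be the set of all $y(\sigma)$. Result (R) supplies the linear minimization oracle for $Y$. Define

$$\mathcal L(y,\nu')=b\cdot y-\langle\nu',Uy-\mathbf 1\rangle-\Gamma\|\nu'-\nu\|^2,\qquad\Phi(y)=\max_{\nu'\in\mathcal N}\mathcal L(y,\nu'). \tag{9}$$

The maximizer $\nu^+(y)$ is the projection of $\nu-(Uy-\mathbf 1)/(2\Gamma)$ onto $\mathcal N$. The function $\Phi$ is convex, has a known Lipschitz constant $2^{\ell^{O(1)}}$, and can be evaluated to $\ell^{O(1)}$ digits in $n\ell^{O(1)}$ operations.

### 2.5 Steps of the algorithm

**Step 1 – Initialization.** Choose a binary fraction $\eta$ between $c\varepsilon^4/2$ and $c\varepsilon^4$, where $c>0$ is a small constant. Compute $P$ and the partition. Set $\nu=0$ for (PE). For (PS), take a rational $\nu\in\mathcal N$ within $\eta$ of $\nu^0$ in the maximum norm.

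**Step 2 – Selection of cells.** Apply the residual test of Section 2.3 to every cell.

**Step 3 – Interpolation.** Compute $\hat G$ and $\hat w$ on the retained cells.

**Step 4 – Lower bound.** Using (R), minimize $\hat G-\langle\nu,\hat w-\mathbf 1\rangle$ over these cells to within $\eta$. Subtract a sufficiently large constant multiple of $\eta$ to obtain a lower bound on $q(\nu)$. For (PS), solve (CP) at the point found and stop.

**Step 5 – Master problem.** Apply Lemma 2.4.2 to (9), obtaining $y=\sum_\alpha\lambda_\alpha y(\sigma^\alpha)$.

**Step 6 – Update of the tangent plane.** If fewer than $C'\log(2/\eta)$ updates have been made, where $C'$ is a large constant, replace $\nu$ by $\nu^+(y)$ and return to Step 2. The vector being projected is first rounded to within $\eta$.

**Step 7 – Material balance.** Put $w^\alpha=w(\sigma^\alpha,\nu)$ and $\bar w=\sum_\alpha\lambda_\alpha w^\alpha$. Assign to phase $\alpha$ the state $t^\alpha$ and the fraction $\lambda_\alpha w_i^\alpha/\bar w_i$ of component $i$.

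The additive terms removed in Section 2.1 are restored in the reported bounds.

### 2.6 Proof of convergence and of the complexity bound

**Proof of Theorem 2.1.** Every pass through Steps 2–6 costs $n^2\ell^{O(1)}$ bit operations, and there are $O(\ell)$ passes.

By (7) with $\nu'=\nu$, and by (8), Step 4 gives a lower bound and a point whose values are within $O(\eta)$ of $q(\nu)$. This proves the assertion for (PS). For (PE) we show convergence of the lower bound, then of the mixture, and finally correct the material balance.

*The lower bound.* By (7) and (8), for every $\nu'\in\mathcal N$,

$$q(\nu')-\Gamma\|\nu'-\nu\|^2-O(\eta)\ \le\ \min_{y'\in\operatorname{conv}Y}\mathcal L(y',\nu')\ \le\ q(\nu')+O(\eta). \tag{10}$$

Let $\nu^\circ$ maximize the middle expression. By the minimax theorem, its value there is $\Phi^*=\min_{\operatorname{conv}Y}\Phi$. For the point $y$ of Step 5 and $\nu^+=\nu^+(y)$, strong concavity gives

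$$\Phi^*\le\mathcal L(y,\nu^\circ)\le\Phi(y)-\Gamma\|\nu^+-\nu^\circ\|^2.$$

Hence $\|\nu^+-\nu^\circ\|\le\sqrt\eta$. Since $q$ is Lipschitz, (10) yields

$$q(\nu^+)\ge\max_{\nu'\in\mathcal N}\big\{q(\nu')-\Gamma\|\nu'-\nu\|^2\big\}-O(\sqrt\eta).$$

Take $\nu'=\nu+\theta(\nu^*-\nu)$ with $\theta=\min\{1,c_0/(2\Gamma)\}$. Concavity and (4) give

$$E^*-q(\nu^+)\le(1-\theta/2)\,(E^*-q(\nu))+O(\sqrt\eta).$$

The rounding in Step 6 is absorbed in the last term. The initial gap is $O(1)$, so in the final pass

$$0\le E^*-q(\nu)=O(\sqrt\eta),\qquad\|\nu-\nu^*\|^2=O(\sqrt\eta). \tag{11}$$

Step 4 therefore supplies a lower bound within $O(\sqrt\eta)$ of $E^*$.

*The mixture.* In the final pass, put $\bar G=\sum_\alpha\lambda_\alpha G(w^\alpha,t^\alpha)$ and $v=\bar w-\mathbf 1$. By (10), $\Phi(y)\le E^*+O(\eta)$. Thus (8) and (9) imply

$$\bar G-\langle\nu',v\rangle-\Gamma\|\nu'-\nu\|^2\le E^*+O(\eta)\qquad\text{for all }\nu'\in\mathcal N. \tag{12}$$

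On the other hand, $\bar G-\langle\nu^*,v\rangle\ge q(\nu^*)=E^*$.

The vector $v$ has weighted mean zero and $|v|_\infty\le4W$. Since $|\nu^*|_\infty\le2\beta$, the vector $\nu'=\nu^*-\theta'v$ lies in $\mathcal N$ for $\theta'=\min\{1/(4W),1/(4\Gamma)\}$. Substituting it in (12) gives

$$\theta'\|v\|^2\le2\Gamma\theta'^2\|v\|^2+2\Gamma\|\nu^*-\nu\|^2+O(\eta).$$

By (11), $\|v\|=O(\eta^{1/4})$. Taking $\nu'=\nu$ in (12) now gives $\bar G\le E^*+O(\eta^{1/4})$.

*The material balance.* The fractions in Step 7 sum to one for every component. With $m_\alpha=\langle w^\alpha/\bar w,\mathbf 1\rangle$, phase $\alpha$ has amount $\lambda_\alpha m_\alpha$ and scaled composition $w^\alpha/(m_\alpha\bar w)$. Since $w^\alpha,\bar w\in X_4$, this composition lies in $X_c$ for a constant $c$, and

$$|m_\alpha-1|+\|w^\alpha/(m_\alpha\bar w)-w^\alpha\|=O(\|v\|).$$

On such a set $G(\cdot,t)$ is bounded and $O(1)$-Lipschitz. The corrected mixture thus has energy at most $E^*+O(\eta^{1/4})$.

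Finally, round the fractions to $O(\ell)$ digits, keeping them nonnegative and their sums equal to one, and omit empty phases. The energy of a phase with mole vector $N$ is

$$\sum_iN_i\ln N_i-|N|_1\ln|N|_1+|N|_1\,g(N/|N|_1,t). \tag{13}$$

For $|N|_1\le2$, this function is Hölder continuous in $|\cdot|_1$ with exponent $1/2$ and constant $O(n)$. The rounding can therefore be done at a cost of at most $\eta$. The result is exactly feasible and has at most $K+1$ phases. The choice of $\eta$ completes the proof. ∎

## 3. Complexity studies for thermodynamic models

### 3.1 Activity coefficient models and equations of state

Write $\xi$ for the vector argument of $F_i$, and fix $B_0\ge1$.

**Margules (quadratic) model.** Take scalar $a_{ij}$ with $|a_{ij}|\le B_0$, and $F_i=\xi$. Then $g=\sum_{i,j}a_{ij}x_ix_j$.

**NRTL.** Assume $|\tau_{ji}|\le B_0$ and $G_{ji}\in[1/B_0,B_0]$. Take $a_{ij}=(\tau_{ji}G_{ji},G_{ji})$ and $F_i=\xi_1/\xi_2$.

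**UNIQUAC.** Assume $r_i,q_i,\tau_{ji}\in[1/B_0,B_0]$. Take $a_{ij}=(r_j,q_j,q_j\tau_{ji})$ and

$$F_i=\ln\frac{r_i}{\xi_1}+5q_i\ln\frac{q_i\xi_1}{r_i\xi_2}-q_i\ln\frac{\xi_3}{\xi_2}.$$

In these three models $J$ is a point.

**Cubic equations of state with the classical mixing rules.** Let the dimensionless attraction and covolume parameters satisfy $0\le\alpha_{ij}\le B_0$ and $b_j\in[1/B_0,B_0]$. Let $t$ be the compressibility factor minus the mixture covolume. Take $a_{ij}=(\alpha_{ij},b_j)$ and

$$F_i=t+\xi_2-1-\ln t-\xi_1\int_t^\infty\frac{du}{(u+c_1\xi_2)(u+c_2\xi_2)}.$$

The pairs $(c_1,c_2)=(1,1)$, $(1,2)$ and $(2-\sqrt2,2+\sqrt2)$ give the van der Waals, Soave–Redlich–Kwong and Peng–Robinson equations. The integral is elementary.

The function $g$ tends to infinity as $t\to0$ or $t\to\infty$. At its minimum over $t>0$ we have $\partial_tg=0$, which is the equation of state. Since $c_1c_2\ge1$, this equation gives $1\le1/t\le1+B_0^3$. A fixed compact interval $J\subset(0,\infty)$ therefore suffices.

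In every case, the denominators and the arguments of logarithms stay away from zero on a complex neighborhood of $J\times Q$ that depends only on $B_0$. Each model is thus $B$-bounded, with $B$ depending only on $B_0$.

A fixed number of these models can be used together, by concatenating their vectors $a_{ij}$ and translating their sets $J$ apart. An ideal vapor whose pure-component energies, relative to the liquid, are bounded by $B_0$ is included by taking constant functions $F_i$.

### 3.2 Chemical and phase equilibrium

**Corollary 3.2.1** *Fix $B$. For a $B$-bounded model, let the total mole vector range over a nonempty polytope $\mathcal P\subset\{N\ge0:|N|_1\le1\}$ given by rational linear constraints, such as element balances. Add a rational formation energy $\mu^0\cdot N$. Then a feasible solution within $\varepsilon$ of the global minimum Gibbs energy can be computed deterministically in time polynomial in the input length and $\log(1/\varepsilon)$.*

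**Proof.** Let $E(N)$ be the least total energy (13) over all divisions of $N$ into phases. It is convex, and $n+1$ phases suffice to attain it. Using the same split fractions for $N$ and $N'$ gives

$$|E(N)-E(N')|=O\big(n^2|N-N'|_1^{1/2}\big).$$

After moving $N$ slightly to a multiple of a positive binary feed, Theorem 2.1 therefore evaluates $E(N)$ to any number of digits in polynomial time.

In rational coordinates on the affine hull of $\mathcal P$, the epigraph of $E$ truncated at a sufficiently large height is a convex body. It has computable inner and outer balls and a weak membership oracle. Minimize $\mu^0\cdot N$ plus the epigraph variable by (E), and move the result to a nearest point of $\mathcal P$. Apply Theorem 2.1 to a nearby feed, and use its split fractions at this point. The continuity estimate controls all the changes in value. ∎

### 3.3 Necessity of the parameter bound

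In Theorem 2.1 the bound $B$ affects the exponent of $\ell$, but not the factor $n^2$. Under a standard complexity assumption, this remaining dependence cannot be removed.

**Theorem 3.3.1** *Consider computing the optimal value of (PS) to within $\varepsilon$ for quadratic models.*

*(a) If this is possible for unrestricted $B$ in time polynomial in $n$ and $\ell$, then P = NP.*

*(b) If it is possible in time $\varphi(B)(n\ell)^c$, with $\varphi$ computable and $c$ independent of $B$, then FPT = W[1].*

**Proof.** Take a graph on $\{1,\dots,m\}$ with at least one edge, and let $2\le k\le m$. We construct in polynomial time two instances with $B=O(k^4)$ and $n,\ell=m^{O(1)}$ whose approximate values decide whether the graph has a $k$-clique. That problem is NP-complete, and W[1]-complete in $k$ (Downey and Fellows, 1995). Implied constants in this proof are absolute.

*A family of mixtures.* Put $R=40k$ and $\Lambda=4k^2R^2$. Divide the components into $k$ types, each with feed fraction $1/k$. Give component $i$ a vector $b_i\in(\mathbb R^2)^k$, with $|b_i|\le R$ and $\sum_i z_ib_i=0$. Set

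$$a_{ij}=\Lambda\cdot\mathbf 1[i,j\text{ have the same type}]-\tfrac12b_i\cdot b_j.$$

Let $\pi_j$ be the total fraction of type $j$ in $x$. The objective of (PS) is

$$\sum_ix_i\ln\frac{x_i}{z_i}+\Lambda\sum_j(\pi_j-1/k)^2-\frac12\Big|\sum_ix_ib_i\Big|^2.$$

Use $-|u|^2/2=\min_s(|s|^2/2-s\cdot u)$, and minimize over the composition within each type. The optimal value becomes the minimum, over probability vectors $\pi$ and $|s|\le R$, of

$$H(\pi,s)=\sum_j\pi_j\ln(k\pi_j)+\Lambda\sum_j(\pi_j-1/k)^2+\tfrac12|s|^2-\sum_j\pi_j\ln Z_j(s), \tag{14}$$

where $Z_j(s)=k\sum_{i\text{ of type }j}z_ie^{b_i\cdot s}$. Using pairs $\pm b$, we can realize as $Z_j$ any finite convex combination of functions $\cosh(b\cdot s)$ with $|b|\le R$.

*A rotation-invariant model.* Write $s=(s_1,\dots,s_k)$ with $s_j\in\mathbb R^2$. First take $Z_j=I(R|s_j|)$, where $I(u)$ is the mean of $\cosh(u\cos\theta)$ over the circle. Note that

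$$\max\{1,e^{u/2}/3\}\le I(u)\le e^u .$$

The minimum of $H$ over all $s$ is at most zero. It is attained with $|s|\le R$, since $|\nabla\ln Z_j|\le R$. Every point whose value is within 2 of the minimum satisfies

$$\pi_j\ge1/(2k),\qquad|s_j|\ge1\qquad\text{for all } j. \tag{15}$$

Indeed, the first term of (14) is nonnegative and the last two sum to at least $-R^2/2$. Thus $\Lambda(\pi_j-1/k)^2\le R^2$, which gives the first inequality. If $|s_j|<1$, changing its length to 4 would lower $H$ by at least $\pi_jR-8-\ln3>2$, which is impossible.

*Encoding the graph.* For $s_j=(s_j',s_j'')$, define the nonnegative even polynomial

$$V(s)=\sum_{j<l}\ \prod_{(u,v)}\Big[(s_j''-us_j')^2|s_l|^2+(s_l''-vs_l')^2|s_j|^2\Big],$$

where $(u,v)$ runs through the ordered edges. If there is a $k$-clique, the blocks of any $s$ can be rotated onto the lines whose slopes are its vertices, and then $V=0$.

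Suppose there is no $k$-clique and all $|s_j|\ge1$. For each $j$, at most one vertex $u$ satisfies $|s_j''-us_j'|<1/(5m)$, since two such vertices would give $|s_j|<(2m+3)/(5m)\le1$. Call this vertex $u_j$, choosing $u_j$ arbitrarily if there is none. Some pair $(u_j,u_l)$ is not an edge, and every factor in its product is at least $(5m)^{-2}$. Hence

$$V(s)\ge v_0:=(5m)^{-2m^2}. \tag{16}$$

Put $\zeta=v_0e^{-R^2}/(100k)$. In $V$, replace each scalar variable $\xi$ by $(e^{h\xi}-1)/h$, with $h=2^{-m^{O(1)}}$ sufficiently small, and symmetrize under $s\mapsto-s$. This gives

$$\tilde V(s)=\sum_rc_r\cosh(h_r\cdot s),\qquad\tilde V(0)=0,\qquad|\tilde V-V|\le\zeta\ \text{ on }|s|\le R.$$

Each summand of $V$ has four variables and degree at most $4m^2$. There are therefore $m^{O(1)}$ terms, with nonzero rational coefficients of length $m^{O(1)}$. Each $h_r$ has norm at most one and is supported on two blocks.

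Let $M$ be an integer to be chosen. Define

$$\Omega(s)=2M^2\sum_r|c_r|\,\operatorname{mean}_\omega\cosh(\omega h_r\cdot s),$$

where $\omega$ rotates the two blocks independently and uniformly. Keep $Z_2,\dots,Z_k$, and replace $Z_1$ by either

$$Z^{(0)}=(1-\rho\Omega(0))\,I(R|s_1|)+\rho\Omega(s)\qquad\text{or}\qquad Z^{(1)}=Z^{(0)}-\rho V(s).$$

Take $\rho=M^{-2}2^{-m^{O(1)}}$, with the exponent independent of $M$, so small that $\rho\Omega(0)\le1/2$ and both functions are within a factor 2 of $I(R|s_1|)$ on $|s|\le R$. Let $H^{(0)}\le H^{(1)}$ be the two minima of (14). Each replacement changes $H$ by less than 1, so the minimizers satisfy (15).

The first model is invariant under rotation of each block. If a clique exists, it follows that $H^{(1)}=H^{(0)}$. Otherwise, evaluate both objectives at a minimizer of the second. By (15), (16) and $Z^{(0)}\le e^{R^2}$,

$$H^{(1)}-H^{(0)}\ge\frac{\rho v_0e^{-R^2}}{2k}=50\rho\zeta.$$

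*Finitely many components.* Replace $V$ by $\tilde V$, and replace every mean over a circle by the mean over $M$ equally spaced angles. These means are exact on Taylor terms of degree below $M$. For $M\ge20R^2$, the quadrature error in each $Z_j$ is thus at most

$$2\sum_{i\ge M}R^{2i}/i!\le2^{-M}.$$

Choose $M=m^{O(1)}$ so that also $2^{-M}\le\rho\zeta$. Each $Z_j$ changes by at most $2\rho\zeta$ and stays above $1/4$. Each minimum therefore changes by at most $8\rho\zeta$.

The discretized $\Omega$ contains $\cosh(h_r\cdot s)$ with coefficient at least $2|c_r|$. Both versions of $Z_1$ are therefore convex combinations with positive weights. They define mixtures with $m^{O(1)}$ components and feed fractions at least $2^{-m^{O(1)}}$. Rounding the data to $m^{O(1)}$ digits changes each minimum by at most $\rho\zeta$.

Solve both instances to within $\rho\zeta$. The computed difference is at most $20\rho\zeta$ if a clique exists, and at least $30\rho\zeta$ otherwise. ∎

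## 4. Conclusion

For the standard mixture models with parameters in a fixed range, phase stability and phase equilibrium can be solved globally and deterministically in polynomial time. The cost is $n^2$ times a power of $L+\log(n/\varepsilon)$, and polylogarithmically many phases reach the minimum Gibbs energy to within $\varepsilon$, however many components are present. Chemical reactions can be included in polynomial time. The reason is that, on the compositions where a solution can lie, the entropy of mixing leaves only a bounded number of nonconvex directions.

These results concern optimal values to a prescribed accuracy. They do not decide whether the minimum tangent plane distance is exactly zero. The constants in the proofs are very large, since the rank $d$ is exponential in $\beta$, and no practical efficiency is claimed. Theorem 3.3.1 shows that the exponent must grow with the parameter range unless FPT = W[1], but its best rate of growth remains open.
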